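# Tail or Median: The Limit of Log Density-Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parzen's tail exponent can be estimated by regressing the log density-quantile function on $\log u$ and $p$ cosine terms over a window of percentiles $[a,b]$. We ask what this regression estimates as $p\to\infty$ when the cosine series does not terminate. For a fixed window with $0<a<b<1/2$ and a positive real-analytic density-quantile function, only one finite limit is possible. It is the tail exponent if $a+b\le 1/2$, and a normalized slope of the density at the median if $a+b>1/2$. Convergence does hold under an analytic continuation condition whose opening angle is sharp. On windows $[a,1/2]$, for laws with a Lipschitz local exponent, the limit changes from the tail to the median at $2\pi ap=\log p-\frac12\log\log p+O(1)$. On such windows with $ap\to0$ and a bounded local exponent, convergence is equivalent to regular variation. For independent data these conclusions pass to the kernel-based estimator, provided $p$ and $1/a$ grow slowly enough. In particular, on a fixed window $[a,1/2]$ with $a>0$, the estimator then tends to zero for every symmetric stable law, whatever its index.

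**Keywords.** Density quantile, Misspecification, Regular variation, Singularity analysis, Tail exponent.

## 1 Introduction

The weight of a distribution's tail is usually summarized by one exponent, estimated from the most extreme observations. The estimators of Hill (1975) and Pickands (1975) work in this way, and the target of the former is fully understood: Mason (1982) showed that its consistency characterizes regularly varying tails. Versions that tolerate missing or corrupted extremes are given by Zou et al. (2017) and Bhattacharya et al. (2019).

A different route starts from Parzen (1979), who measures the tail by the exponent of the density-quantile function $fQ(u)$ at $u=0$. Holan and McElroy (2007, 2010) regress an estimate of $\log fQ(u)$ on $\log u$ and on $\cos 2\pi ku$, $0\le k\le p$. The cosines stand in for the slowly varying factor, as in broadband log-periodogram regression (Moulines and Soulier, 1999). Their theory uses a fixed window of percentiles $[a,b]$ with $a>0$, and the 2007 report suggests taking percentiles up to $1/2$. AL-Najafi and Viharos (2020) add weights, and AL-Najafi et al. (2021) adapt the method to the log quantile function.

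The limit theorems of Holan and McElroy (2010) and of AL-Najafi and Viharos (2020) assume that the cosine series terminates. The 2007 report sets the truncation error aside on the ground that a large $p$ makes it small. However, on a window that excludes zero the cosines also approximate $\log u$ arbitrarily well. The coefficient of $\log u$ is therefore a ratio of two vanishing quantities. To our knowledge its limit has not been identified, even for the stable laws on which the method was first tested.

This paper identifies that limit. It is governed by the local exponent $g(u)=u(\log fQ)'(u)$, whose value at $0$ is the tail exponent and whose value at $1/2$ is a normalized slope of the density at the median. Under the conditions given below, a regression on a fixed window reports the value of $g$ at *the end of $[0,1/2]$ that is nearer to the window*. Thus for the Cauchy law the limit is the correct value $2$ when $a+b\le1/2$, and it is $0$ otherwise. For windows that reach the median we locate the change between the two limits as $a\to0$, and we prove an analogue of Mason's characterization.

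The tools are classical. Contour integrals for the coefficients of orthogonal expansions appear in Szegő (1975) and Elliott (1964), and our Lemma 1 adapts the singularity analysis of Flajolet and Odlyzko (1990). That least squares polynomials of logarithmic degree can extrapolate an analytic function from noisy data is shown by Demanet and Townsend (2019). The quantity recovered here is instead the strength of a singularity on the boundary of the region of convergence.

Section 2 defines the target of the regression, and Section 3 gives its limits. Section 4 transfers them to the estimator. Section 5 treats examples and Section 6 concludes. The proofs are in the appendix.

## 2 Tail Exponents and the Regression Target

Let $F$ have density $f$ and quantile function $Q$. Write $fQ(u)=f(Q(u))$, $q=Q'=1/fQ$ and $\varphi=\log fQ$. The *local exponent* is

$$g(u)=u\varphi'(u)=\frac{u\,f'(Q(u))}{f(Q(u))^2}.$$

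Parzen's left tail exponent is $\alpha_0=g(0+)$. When this limit exists, $fQ$ is regularly varying at zero with index $\alpha_0$. At the median $\xi=Q(1/2)$ we have

$$g(1/2)=\frac{f'(\xi)}{2f(\xi)^2},$$

which is zero for a smooth symmetric density. We treat the left tail only, since the right tail follows by reflection.

Fix a window $U=[a,b]$ with $0\le a<b\le1/2$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(U,du)$. Let $\mathcal T_p$ be the span of $\cos2\pi ku$, $0\le k\le p$, and let $d_p(\psi)$ be the distance from $\psi$ to $\mathcal T_p$. Put $\ell(u)=\log u$. Let $r_p$ be the residual of $\ell$ after projection on $\mathcal T_p$, and write $d_p=d_p(\ell)=\|r_p\|$.

The *target* is the coefficient of $\ell$ in the projection of $\varphi$ on $V_p=\operatorname{span}(\ell,\mathcal T_p)$, namely

$$A_p=\langle\varphi,r_p\rangle/d_p^2 .\tag{1}$$

For every real $\lambda$, the Cauchy–Schwarz inequality gives

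$$|A_p-\lambda|\le d_p(\varphi-\lambda\ell)/d_p.\tag{2}$$

**Remark 1.** If $\varphi-\alpha_0\ell\in\mathcal T_p$, then $A_p=\alpha_0$. In that case also $g(1/2)=\alpha_0$, because every cosine term is flat at $1/2$. The two limits found below therefore coincide in the finite model. No smooth symmetric law with $\alpha_0\neq0$ satisfies that model on all of $(0,1/2]$.

## 3 Limits of the Target

### 3.1 Interior windows

Let $0<a<b<1/2$ be fixed, and define

$$u_*=\begin{cases}0,&a+b\le1/2,\\ 1/2,&a+b>1/2.\end{cases}$$

With $N(u)=|\cos2\pi u-\cos2\pi a|+|\cos2\pi u-\cos2\pi b|$, put

$$D=\{u\in\mathbb C:\ 0<\operatorname{Re}u<1/2,\ N(u)<N(u_*)\}.$$

This bounded domain contains $U$ and has a corner of half-angle $\pi/4$ at $u_*$. Its closure contains both $0$ and $1/2$ only when $a+b=1/2$. A *sector* at $0$ or $1/2$ means an open circular sector with that vertex, of arbitrarily small radius, bisected by the segment $(0,1/2)$.

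The first result says that the regression has only one possible limit.

**Theorem 1.** *Let $0<a<b<1/2$ and let $\varphi$ be continuous on $U$.*

*(i) If $(A_p)$ is bounded, then $\varphi|_U$ extends analytically to $D$.*

*(ii) If $A_p\to\lambda\in\mathbb R$, then this extension satisfies $u\varphi'(u)\to\lambda$ as $u\to u_*$ in every sector of half-angle less than $\pi/4$.*

*In particular, suppose that $fQ$ is positive and real-analytic on $(0,1)$ and that $A_p\to\lambda\in\mathbb R$. If $a+b\le1/2$, then Parzen's exponent exists and $\lambda=\alpha_0$. If $a+b>1/2$, then $\lambda=f'(\xi)/\{2f(\xi)^2\}$.*

A slightly larger domain of analyticity gives the converse. We use the following condition.

**(C)** The function $\varphi$ extends analytically from $D\cap\mathbb R$ to an open set containing $\overline D\setminus\{0,1/2\}$. At each point of $\overline D\cap\{0,1/2\}$, this set contains a sector of half-angle greater than $\pi/4$ in which $g$ has a finite limit at the vertex.

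**Theorem 2.** *Let $0<a<b<1/2$ and assume (C). Then $A_p\to\lim_{u\to u_*}g(u)$. Suppose further that $a+b<1/2$ and that $g(u)=\alpha_0+(\beta+o(1))u^\rho$ in the sector at $0$, for some $\rho>0$. Then*

$$A_p-\alpha_0=\Big\{\frac{\beta}{\Gamma(1-\rho/2)}+o(1)\Big\}\Big(\frac{\sin\pi a\,\sin\pi b}{\pi^2p}\Big)^{\rho/2}.\tag{3}$$

Formula (3) says that the regression reads the local exponent at percentiles of order $p^{-1/2}$, which eventually lie far outside the window.

**Remark 2.** The angle $\pi/4$ cannot be lowered. Take $0<\theta<\pi/4$ and $z_j=2^{-j}e^{i\theta}$, and define a law through

$$\varphi(u)=\alpha_0\log u+\sum_{j\ge1}\frac{16^{-j}}{(u-z_j)(u-\bar z_j)}.$$

This $\varphi$ is real-analytic on $(0,1)$, and $g(u)=\alpha_0+O(u)$ in every sector at $0$ of half-angle less than $\theta$. Whenever $a+b\le1/2$, the poles $z_j$ lie in $D$ for large $j$. By Theorem 1, $(A_p)$ is unbounded on every such window.

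### 3.2 Windows that reach the median

For $b=1/2$ no analyticity is needed, and the lower endpoint may move. In this subsection $p=p_n\to\infty$ and $0\le a=a_n\le a_0$, where $a_0\in(0,1/2)$ is fixed. Put

$$\Delta_n=2\pi ap-\log p+\tfrac12\log\log p .$$

**Theorem 3.** *Let $b=1/2$ and let $g$ be Lipschitz on $(0,1/2]$.*

*(i) If $\Delta_n\to-\infty$, then $A_p\to\alpha_0$.*

*(ii) If $\Delta_n\to+\infty$, then $A_p\to g(1/2)$.*

*For fixed $a>0$ it is enough that $g$ be Lipschitz on $U$, and then $A_p=g(1/2)+O(p^{-1/2})$.*

When the omitted interval is short on the scale $1/p$, the condition for convergence is exactly regular variation. The standing assumption below is the left half of condition $Q_2$ in Holan and McElroy (2007).

**Theorem 4.** *Let $b=1/2$, $a_np_n\to0$ and $p_{n+1}/p_n\to1$. Suppose that $\varphi$ is locally absolutely continuous on $(0,1/2]$ and that $g$ is bounded there. Then $A_p\to\lambda\in\mathbb R$ if and only if $fQ$ is regularly varying at zero with index $\lambda$.*

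## 4 Asymptotic Results

Let $X_1,\dots,X_n$ be independent with law $F$, and let $Q_n$ be the sample quantile function. Let $K\in C^2(\mathbb R)$ be a symmetric probability density supported on $[-1,1]$. Take $h=n^{-\gamma}$ with $1/4<\gamma<1/2$, and define

$$\widehat q(u)=h^{-2}\int Q_n(t)\,K'\Big(\frac{u-t}{h}\Big)\,dt .$$

The estimator $\widehat\alpha$ is the coefficient of $\ell$ in the ordinary least squares regression of $-\log\widehat q$ on $V_p$, at the percentiles $j/n\in U$. Under the assumptions below it is well defined with probability tending to one.

For a fixed window with $a>0$, put

$$R_0=\frac{\sin\pi b+\sin\pi a}{\sin\pi b-\sin\pi a},\qquad R_1=\frac{\cos\pi a+\cos\pi b}{\cos\pi a-\cos\pi b},\qquad R=\min(R_0,R_1).$$

Since $R_0/R_1=\tan^2\{\pi(a+b)/2\}$, we have $R=R_0$ exactly when $a+b\le1/2$. Set $\sigma=1$ in that case and $\sigma=3/2$ otherwise.

**Theorem 5.** *Let $p=p_n\to\infty$ with $\log p_n=o(\log n)$.*

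*(i) Let $0<a<b\le1/2$ be fixed, and let $q$ be positive and $C^2$ on a neighborhood of $U$. Then $d_p\asymp p^{-\sigma}R^{-p}$ and*

$$\sqrt n\,d_p\,(\widehat\alpha-A_p)\overset{\mathcal L}{\Longrightarrow}N(0,1).$$

*(ii) Let $b=1/2$ and $0<a_n\le a_0$ with $\log(1/a_n)=o(\log n)$. Suppose that $\varphi$ is locally absolutely continuous, with $g$ bounded, on $(0,b_1]$ for some $b_1>1/2$. Then $\widehat\alpha-A_p\to0$ in probability.*

In case (i), the estimator follows its target exactly when $nd_p^2\to\infty$. This is automatic for $b=1/2$, where $R=1$. For $b<1/2$ it holds if $p\le(1-\varepsilon)\log n/(2\log R)$ for some $\varepsilon>0$, and it fails if $p\ge\log n/(2\log R)$. Combining the theorems gives the following.

**Corollary 1.** *Let $p_n\to\infty$ with $\log p_n=o(\log n)$. All limits are in probability.*

*(a) If $U=[a,1/2]$ is fixed with $a>0$, and $q$ is positive and $C^2$ near $U$, then $\widehat\alpha\to f'(\xi)/\{2f(\xi)^2\}$.*

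*(b) On a fixed interior window, if (C) holds and $nd_p^2\to\infty$, then $\widehat\alpha\to\lim_{u\to u_*}g(u)$.*

*(c) Under the additional assumptions of Theorem 5(ii), statements (i) and (ii) of Theorem 3, and Theorem 4, hold with $\widehat\alpha$ in place of $A_p$.*

## 5 Examples

**Example 1.** The Cauchy law has $g(u)=2\pi u\cot\pi u$, and the logistic law has $g(u)=(1-2u)/(1-u)$. Both satisfy (C) on every interior window, and both have Lipschitz $g$ on $(0,1/2]$. On any fixed window with $0<a<b\le1/2$, the limits of $A_p$ are therefore as follows.

| Law | $\alpha_0$ | $a+b\le1/2$ | $a+b>1/2$ |
|---|---|---|---|
| Cauchy | 2 | 2 | 0 |
| Logistic | 1 | 1 | 0 |

The value $0$ is the exponent of the uniform law. With a fixed window that is too central, the regression thus classifies the Cauchy tail as short.

**Example 2.** Let $F$ be symmetric stable with index $\nu\in(0,2)$, so that $\alpha_0=1+1/\nu$. We verify in the appendix that $\varphi$ is analytic for small $u$ with $|\arg u|\le\pi/3$, and that there

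$$g(u)=1+\frac1\nu+\beta_\nu u+O(u^2),\qquad \beta_\nu=\frac{\pi(1-\nu)\,\Gamma(2\nu)\cot(\pi\nu/2)}{\nu\,\Gamma(\nu)^2}.\tag{4}$$

It follows that $g$ is Lipschitz on $(0,1/2]$, and that (C) holds when $b$ is below some $b_0(\nu)>0$. With $p_n$ as in Corollary 1, there are three consequences.

- On a fixed window $[a,1/2]$ with $a>0$, $\widehat\alpha\to0$. This also holds for the Gaussian law, by Corollary 1(a).
- On windows $[a_n,1/2]$ as in Theorem 5(ii), $\widehat\alpha\to1+1/\nu$ if $\Delta_n\to-\infty$, and $\widehat\alpha\to0$ if $\Delta_n\to+\infty$.
- On a fixed window with $0<a<b<b_0(\nu)$, $\widehat\alpha\to1+1/\nu$ provided $nd_p^2\to\infty$.

In the last case, (3) gives
$$A_p-\alpha_0=(\beta_\nu+o(1))\,\pi^{-3/2}(\sin\pi a\,\sin\pi b)^{1/2}p^{-1/2}.$$
For $\nu\ne1$ and $p\sim\delta\log n$ with $0<\delta<1/(2\log R)$, the error of $\widehat\alpha$ is therefore of exact order $(\log n)^{-1/2}$.

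## 6 Discussion

Adding cosine terms does not in general remove the bias of the regression. In the variable $\cos2\pi u$, the regressor $\log u$ is singular both at $u=0$ and at $u=1/2$, and a long cosine series leaves only the nearer singularity unexplained. A fixed window should therefore satisfy $a+b\le1/2$. A window that runs up to the median should keep $2\pi ap$ well below $\log p$.

Consistency on a fixed window rests on analytic continuation, and Theorem 1 shows that this cannot be avoided. Altering $F$ below its $a$-quantile can change $\alpha_0$ while leaving every $A_p$ unchanged. Theorem 4 describes a regime in which the regression observes the tail itself.

Our results concern $p\to\infty$. They do not conflict with the fixed-$p$ theory under a correct model, or with the simulations of Holan and McElroy (2007), which use $p=2$. We have not treated bounded $\Delta_n$, the boundary angle $\pi/4$ in (C), or the Bernstein polynomial estimator used in those simulations.

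## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $k$, $p$ or $n$.

**Preliminaries for interior windows.** Put $x_a=\cos2\pi a$, $x_b=\cos2\pi b$ and $I=[x_b,x_a]$. The map $u\mapsto z=\cos2\pi u$ sends the strip $0<\operatorname{Re}u<1/2$ conformally onto the plane slit along $(-\infty,-1]$ and $[1,\infty)$. It doubles angles at $u=0$ and $u=1/2$. It sends $U$ to $I$, and $D$ to the interior $E$ of the ellipse with foci $x_a,x_b$ through $z_*=\cos2\pi u_*$.

Let $\omega(z)=\{(z-x_a)(z-x_b)\}^{1/2}\sim z$ at infinity, and let

$$\Phi(z)=\frac{2z-x_a-x_b+2\omega(z)}{x_a-x_b}.$$

Then $\Phi$ maps the complement of $I$ conformally onto $|\zeta|>1$, and $\Phi'/\Phi=1/\omega$. Also $\Phi(1)=R_0$, $\Phi(-1)=-R_1$, $\omega(1)=2\sin\pi a\sin\pi b$ and $\partial E=\{|\Phi|=R\}$.

Let $\mu$ be the image on $I$ of Lebesgue measure on $U$. Its density is continuous and positive on $I$. Let $P_k$ be its orthonormal polynomials, with positive leading coefficients. We use two classical facts about such a measure.

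- $P_k/\Phi^k\to\Theta$ uniformly on $|\Phi|\ge r$ for each $r>1$, where $\Theta$ is analytic and zero-free off $I$, including at infinity (Szegő, 1975, Theorem 12.1.2).
- $P_k^2\,d\mu$ converges weakly to the arcsine law on $I$ (Nevai, 1979, Section 4.2).

Let $S_k(z)=\int P_k(x)(z-x)^{-1}d\mu(x)$. By orthogonality and the second fact,

$$P_k(z)S_k(z)=\int P_k(x)^2(z-x)^{-1}d\mu(x)\to1/\omega(z)$$

locally uniformly off $I$. With the first fact and the maximum principle at infinity, this gives $\omega S_k\Phi^k\to1/\Theta$ uniformly on $|\Phi|\ge r$.

For $k\ge1$ we have $S_k(z)=O(z^{-2})$, so $T_k(z)=\int_z^\infty S_k$ is single-valued off $I$. Integrate along the path $\Phi(t)=y\Phi(z)$, $y\ge1$, on which $dt=\omega(t)\,dy/y$. This yields

$$T_k(z)=k^{-1}\Phi(z)^{-k}\{1/\Theta(z)+o(1)\}\tag{A.1}$$

locally uniformly off $I$.

For $\psi(u)=\Psi(\cos2\pi u)$, write $c_k(\psi)=\int\Psi P_k\,d\mu$. If $\Psi$ is analytic near $I$, then Cauchy's formula and an integration by parts give

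$$c_k(\psi)=\frac1{2\pi i}\oint\Psi S_k\,dz=\frac1{2\pi i}\oint\Psi'T_k\,dz,\qquad k\ge1.\tag{A.2}$$

**Lemma 1.** *Let $\Psi$ be analytic on an open set containing $\overline E\setminus\{-1,1\}$. At each of the points $\pm1$ that lies on $\partial E$, suppose that this set contains a sector of half-angle greater than $\pi/2$, bisected by the inward normal, in which*

$$\Psi'(z)=(\beta_\pm+o(1))(1\mp z)^{-\tau_\pm}$$

*for a real $\tau_\pm$. Then, summing over those points,*

$$c_k(\psi)=\sum_\pm\frac{\pm\,\Phi(\pm1)^{-k}}{k\,\Theta(\pm1)}\Big(\frac{k}{|\omega(\pm1)|}\Big)^{\tau_\pm-1}\Big\{\frac{\beta_\pm}{\Gamma(\tau_\pm)}+o(1)\Big\}.$$

**Proof.** Work in the plane of $\zeta=\Phi(z)$. By compactness there are $\eta>0$ and $\theta<\pi/2$ such that $\Psi'$ is analytic on $1<|\zeta|\le R+\eta$, apart from the relevant points $\pm R$ and the wedges $|\arg(\pm\zeta-R)|<\theta$.

Deform the contour in (A.2) to the circle $|\zeta|=R+\eta$, with a notch at each wedge. A notch follows the two sides of the wedge and passes around the vertex, on the inner side, along a circular arc of radius $R/k$. By (A.1), the outer circle contributes $O((R+\eta)^{-k})$.

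On the notch at $+R$, put $\zeta=R(1-s/k)$. The variable $s$ runs along the rays $\arg s=\pm(\pi-\theta)$ and an arc of $|s|=1$. For fixed $s$,

$$R^k\zeta^{-k}\to e^s,\qquad k(1-z)\to\omega(1)s,\qquad k\,\frac{dz}{ds}\to-\omega(1).$$

Uniformly on the notch, $|R^k\zeta^{-k}|\le Ce^{-c|s|}$, $|1-z|\asymp|s|/k$ and $|k\,dz/ds|\le C$. By (A.1) and dominated convergence, the notch contributes

$$\frac{R^{-k}}{k\,\Theta(1)}\Big(\frac k{\omega(1)}\Big)^{\tau_+-1}\Big\{\frac{\beta_+}{2\pi i}\int_{\mathcal H}e^ss^{-\tau_+}ds+o(1)\Big\},$$

where $\mathcal H$ is Hankel's contour. Hankel's formula shows that $(2\pi i)^{-1}\int_{\mathcal H}e^ss^{-\tau}ds=1/\Gamma(\tau)$. The notch at $-R$ is treated in the same way, with $dz/ds$ of the opposite sign. □

Now let $\mathcal L(\cos2\pi u)=\log u$ and $\ell_k=c_k(\ell)$. The function $\mathcal L$ is analytic in the slit plane, and $\mathcal L'(z)=-1/(2\pi u\sin2\pi u)$. Hence

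$$\mathcal L'(z)\sim-\frac1{2(1-z)}\quad(z\to1),\qquad \mathcal L'(z)\sim-\frac1{\pi\sqrt{2(1+z)}}\quad(z\to-1).\tag{A.3}$$

In Lemma 1, the point $1$ contributes a term of exact order $k^{-1}R^{-k}$ when it lies on $\partial E$. The point $-1$ contributes one of exact order $k^{-3/2}R^{-k}$ when it lies on $\partial E$. The first dominates when both are present. Therefore

$$|\ell_k|\sim Ck^{-\sigma}R^{-k},\qquad d_p^2=\sum_{k>p}\ell_k^2\asymp p^{-2\sigma}R^{-2p}.\tag{A.4}$$

Finally, Parseval's identity turns (1) into

$$A_p=d_p^{-2}\sum_{k>p}c_k(\varphi)\,\ell_k.\tag{A.5}$$

**Proof of Theorem 1.** For any real $\lambda$, differencing (A.5) gives

$$\{c_k(\varphi)-\lambda\ell_k\}\ell_k=(A_{k-1}-\lambda)d_{k-1}^2-(A_k-\lambda)d_k^2 .$$

By (A.4), $d_k^2\le d_{k-1}^2=O(\ell_k^2)$.

If $(A_p)$ is bounded, it follows that $c_k(\varphi)=O(R^{-k})$. Szegő's theorem and the maximum principle give $|P_k|\le C_rr^k$ on and inside the ellipse $|\Phi|=r$. Hence $\sum c_k(\varphi)P_k$ converges locally uniformly in $E$. Its sum agrees with $\varphi$ on $U$ in the variable $u$, which proves (i).

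If $A_p\to\lambda$, then $c_k(\varphi)-\lambda\ell_k=o(k^{-\sigma}R^{-k})$. Let $\Psi=\sum\{c_k(\varphi)-\lambda\ell_k\}P_k$, so that $\Psi(\cos2\pi u)=\varphi(u)-\lambda\log u$ on $D$. Near $z_*$ the functions $P_k/\Phi^k$ are uniformly bounded, and so are their derivatives. Thus $|P_k'(z)|\le Ck|\Phi(z)|^k$ there. As $z\to z_*$ in $E$,

$$|\Psi'(z)|\le\sum_{k\ge1}o(k^{1-\sigma})\,(|\Phi(z)|/R)^k=o\big((R-|\Phi(z)|)^{\sigma-2}\big),$$

because $1-\sigma>-1$.

In the image of a sector of half-angle less than $\pi/4$, we have $R-|\Phi(z)|\asymp|z-z_*|$. By (A.3), $|\mathcal L'(z)|\asymp|z-z_*|^{\sigma-2}$. Hence $u\varphi'(u)-\lambda=\Psi'(z)/\mathcal L'(z)\to0$, which proves (ii).

If $\varphi$ is real-analytic on $(0,1)$, it agrees with its extension on the interval $D\cap\mathbb R$, which has $u_*$ as an endpoint. The last assertion follows. □

**Proof of Theorem 2.** Let $\lambda=\lim_{u\to u_*}g(u)$ and $\psi=\varphi-\lambda\ell$. Then $\Psi'(z)=\{g(u)-\lambda\}\mathcal L'(z)$, and Lemma 1 applies by (C) and (A.3).

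At $z_*$ the constant $\beta_\pm$ is zero, so that point contributes $o(\ell_k)$. If $a+b=1/2$, the point $-1$ adds $O(k^{-3/2}R^{-k})$, which is again $o(\ell_k)$. Thus $c_k(\varphi)/\ell_k\to\lambda$. By (A.5), $A_p$ is the average of these ratios over $k>p$ with weights $\ell_k^2/d_p^2$. Hence $A_p\to\lambda$.

For (3), note that $1-z\sim2\pi^2u^2$, so that

$$\Psi'(z)=\{-\tfrac12\beta(2\pi^2)^{-\rho/2}+o(1)\}(1-z)^{\rho/2-1}.$$

Apply Lemma 1 with $\tau_+=1-\rho/2$ and divide by the expansion of $\ell_k$. The result is

$$\frac{c_k(\varphi)}{\ell_k}-\alpha_0=\Big\{\frac\beta{\Gamma(1-\rho/2)}+o(1)\Big\}\Big(\frac{\omega(1)}{2\pi^2k}\Big)^{\rho/2}.$$

The weights are $O(R^{-2(k-p)})$, so averaging over $k>p$ gives (3). □

**Preliminaries for $b=1/2$.** Split $\ell=s+m$, where

$$s(u)=\log\sin\pi u,\qquad m(u)=\log(u/\sin\pi u).$$

The function $m$ is smooth on $[0,1/2]$, and $m'(1/2)=2$. Put

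$$\kappa=\frac{1-\sin\pi a}{1+\sin\pi a},\qquad \Lambda=\frac{p\,\kappa^p}{\sqrt{1+ap}}.$$

**Lemma 2.** *Let $b=1/2$. The following hold for large $p$, uniformly in $0\le a\le a_0$.*

*(a) If $w'$ is bounded and locally Lipschitz on $(0,1/2]$, with $|w''(u)|\le C/u$, then*
$$d_p(w)\le Cp^{-3/2}\{|w'(1/2)|+(1+ap)^{-1/2}\}.$$

*(b) $d_p(s)\asymp\Lambda p^{-3/2}$.*

*(c) $d_p\ge cp^{-3/2}$.*

**Proof.** (a) Let $a'=\max(a,1/p)$. Define $\tilde w=w$ on $[a',1/2]$, and

$$\tilde w(u)=w(a')+w'(a')\frac{u^2-a'^2}{2a'}\quad\text{on }[0,a'].$$

Then $\tilde w\in C^1$, $\tilde w'(0)=0$ and $\int_0^{1/2}(\tilde w'')^2\le C/a'$. Two integrations by parts give

$$\int_0^{1/2}\tilde w\cos2\pi ku\,du=(2\pi k)^{-2}\Big\{(-1)^kw'(1/2)-\int_0^{1/2}\tilde w''\cos2\pi ku\,du\Big\}.$$

By Parseval's identity, $d_p(\tilde w)\le C|w'(1/2)|p^{-3/2}+Cp^{-2}a'^{-1/2}$. Finally, $\|w-\tilde w\|$ vanishes if $a\ge1/p$ and is $O(p^{-3/2})$ otherwise.

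(b) Parametrize $U$ by $\cos\pi u=\cos\pi a\cos(\theta/2)$, $0\le\theta\le\pi$. Then $\cos2\pi u$ is affine in $\cos\theta$, so $\mathcal T_p$ consists of the cosine polynomials in $\theta$ of degree at most $p$. Moreover $2\pi\,du=v(\theta)\,d\theta$, where

$$v(\theta)=\frac{\cos\pi a\,\sin(\theta/2)}{\sin\pi u}\le1,\qquad v(\theta)\asymp\frac\theta{a+\theta}.$$

Since $\sin^2\pi u=(4\kappa)^{-1}\cos^2(\pi a)\,|1-\kappa e^{i\theta}|^2$, we have

$$s=\text{const}-\sum_{k\ge1}\frac{\kappa^k}k\cos k\theta .$$

Because $v\le1$ and $1-\kappa\asymp a$,

$$d_p(s)^2\le C\sum_{k>p}\kappa^{2k}k^{-2}\le\frac{C\kappa^{2p}}{p(1+ap)}.$$

This is the upper bound.

For the lower bound, put $\delta=a+1/p$ and

$$\chi(z)=\frac{z^{p+1}(1-z)}{\{1-(1-\delta)z\}^2},\qquad\psi(\theta)=\operatorname{Re}\chi(e^{i\theta}).$$

The function $\psi$ is orthogonal to $\mathcal T_p$ in $L^2(d\theta)$, and

$$-\int_0^\pi s\,\psi\,d\theta=\frac\pi2\int_0^\kappa\frac{\chi(t)}t\,dt\ge\frac{c\,\kappa^p}{p\delta}.$$

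Indeed, the last integrand is nonnegative, and it is at least $c\kappa^p/\delta$ for $\kappa(1-2/p)\le t\le\kappa(1-1/p)$. Also $|\psi(\theta)|\le C\theta/(\delta+\theta)^2$, so that $\int_0^\pi\psi^2/v\,d\theta\le C/\delta$. The Cauchy–Schwarz inequality now gives $d_p(s)\ge c\kappa^p/(p\sqrt\delta)=c\Lambda p^{-3/2}$.

(c) Shrinking the window decreases $d_p$, so we may take $a=a_0$. In the parametrization above, $M(\theta)=(1-\cos\theta)\log u(\theta)$ is smooth on $[0,\pi]$, with $M'(0)=0$ and $M'(\pi)\ne0$. Its cosine coefficients are therefore of exact order $k^{-2}$. Its distance in $L^2(d\theta)$ from $\mathcal T_{p+1}$ is thus at least $cp^{-3/2}$. Since $(1-\cos\theta)\mathcal T_p\subset\mathcal T_{p+1}$ and $(1-\cos\theta)^2\le Cv$, the claim follows. □

**Proof of Theorem 3.** We have $\log(1/\kappa)\ge2\pi a$ and $\log(1/\kappa)=2\pi a+O(a^3)$.

If $\Delta_n\to-\infty$, then eventually $ap\le\log p$, and so $\log\Lambda\ge-\Delta_n+o(1)\to\infty$. If $\Delta_n\to+\infty$, then eventually $ap\ge c\log p$, and so $\log\Lambda\le-\Delta_n+O(1)\to-\infty$.

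Let $w=\varphi-\alpha_0\ell$. Since $w'=(g-\alpha_0)/u$ and $g$ is Lipschitz, Lemma 2(a) applies to $w$. It also applies to $m$.

(i) Here $d_p\ge d_p(s)-d_p(m)\ge c\Lambda p^{-3/2}$, while $d_p(w)\le Cp^{-3/2}$. By (2), $|A_p-\alpha_0|\le C/\Lambda\to0$.

(ii) Let $\lambda=g(1/2)$ and write

$$\varphi-\lambda\ell=(\alpha_0-\lambda)s+w_1,\qquad w_1=w+(\alpha_0-\lambda)m.$$

Then $w_1'(1/2)=2(\lambda-\alpha_0)+2(\alpha_0-\lambda)=0$. By (2) and the three parts of Lemma 2,

$$|A_p-\lambda|\le C\{\Lambda+(1+ap)^{-1/2}\}\to0 .$$

For fixed $a>0$, $A_p$ depends only on $\varphi|_U$, so we may redefine $g$ to equal $g(a)$ on $(0,a)$. The last bound is then $O(p^{-1/2})$. □

**Proof of Theorem 4.** A superscript $0$, or a subscript $0$ on a norm, refers to the window $[0,1/2]$. Integration by parts gives

$$r_p^0(u)=-\sum_{k>p}\frac{\gamma_k}k\cos2\pi ku,\qquad\gamma_k=\frac2\pi\int_0^{\pi k}\frac{\sin t}t\,dt=1+O(1/k).\tag{A.6}$$

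In particular $(d_p^0)^2\sim1/(4p)$.

*Step 1: reduction to $a=0$.* Split the series (A.6) at $k=\max(p,1/u)$ and apply Abel summation. This gives $|r_p^0(u)|\le C\{1+\log^+(1/(pu))\}$. Since $ap\to0$, it follows that $\int_0^a(r_p^0)^2=o(1/p)$. For $P\in\mathcal T_p$ we have $\int_0^aP^2\le Cap\|P\|_0^2$. As $r_p^0$ is orthogonal to $\mathcal T_p$ on $[0,1/2]$, there are $\varepsilon_n\to0$ with

$$\int_0^a\psi^2\le\varepsilon_n\|\psi\|_0^2\qquad\text{for all }\psi\in V_p.\tag{A.7}$$

Next let $\tilde\varphi(u)=\varphi(\max(u,1/p))$. The boundedness of $g$ gives $\|\varphi-\tilde\varphi\|_0\le Cp^{-1/2}$ and $\|\tilde\varphi'\|_0\le Cp^{1/2}$. Hence $d_p^0(\varphi)\le Cp^{-1/2}$.

Write $\varphi=A_p^0\ell+P+\epsilon$, with $P\in\mathcal T_p$ and $\epsilon$ orthogonal to $V_p$ on $[0,1/2]$. Then $\|\epsilon\|_0\le Cp^{-1/2}$. Regarding $r_p\in V_p$ as a function on $(0,1/2]$, we obtain

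$$A_p-A_p^0=d_p^{-2}\int_a^{1/2}\epsilon\,r_p=-d_p^{-2}\int_0^a\epsilon\,r_p .$$

By (A.7), $d_p^2\ge(1-\varepsilon_n)\|r_p\|_0^2$, and clearly $\|r_p\|_0\ge d_p^0$. The Cauchy–Schwarz inequality and (A.7) then give $|A_p-A_p^0|\le C\sqrt{\varepsilon_n}\to0$.

*Step 2: a Mellin convolution.* Integrate by parts in (1), using (A.6). The boundary terms vanish, and

$$A_p^0=\int_0^{1/2}g(u)H_p(2\pi pu)\frac{du}u,\qquad H_p(t)=\frac1{2\pi(d_p^0)^2}\sum_{k>p}\frac{\gamma_k}{k^2}\sin\frac{kt}p .$$

For fixed $t>0$,

$$H_p(t)\to H(t)=\frac2\pi\int_1^\infty\frac{\sin ty}{y^2}\,dy.$$

We also have $|H_p(t)|\le C\min(\sqrt t,1/t)$ on $0<t\le\pi p$. For $t\le1$ this follows from $|\sin y|\le\sqrt y$. For $t\ge1$, replace $\gamma_k$ by $1$ at a cost $O(1/p)=O(1/t)$, and apply Abel summation.

Set $g=0$ beyond $1/2$. Dominated convergence gives $A_p^0=\Xi(p)+o(1)$, where

$$\Xi(x)=\int_0^\infty g(u)H(2\pi xu)\frac{du}u.$$

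Since $g$ is bounded and $H\in L^1(dt/t)$, the function $\Xi$ is uniformly continuous in $\log x$. As $p_{n+1}/p_n\to1$, we conclude that $A_p\to\lambda$ if and only if $\Xi(x)\to\lambda$ as $x\to\infty$.

*Step 3: the Tauberian argument.* For $|\operatorname{Re}z|<1/2$,

$$\int_0^\infty H(t)\,t^{z-1}dt=\frac{2\,\Gamma(z)\sin(\pi z/2)}{\pi(1+z)}.$$

This follows from Fubini's theorem when $\operatorname{Re}z<0$, and then by analytic continuation. The right side equals $1$ at $z=0$ and has no zero on the imaginary axis.

Wiener's theorem (Rudin, 1991, Theorem 9.7), in multiplicative form, states that for such a kernel and bounded $g$, the relation $\Xi(x)\to\lambda$ implies

$$\int_0^\infty g(u)H_1(xu)\frac{du}u\to\lambda\int_0^\infty H_1(t)\frac{dt}t\qquad\text{for every }H_1\in L^1(dt/t).\tag{A.8}$$

For $H_1=\mathbf 1_{[1,y]}$, (A.8) reads $\varphi(y/x)-\varphi(1/x)\to\lambda\log y$. This is regular variation of $fQ$ with index $\lambda$.

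Conversely, regular variation gives (A.8) for indicators of compact intervals in $(0,\infty)$. These span a dense subspace of $L^1(dt/t)$, and $g$ is bounded. So (A.8) holds for $H_1(t)=H(2\pi t)$, which means that $\Xi(x)\to\lambda$. □

**Proof of Theorem 5.** The order of $d_p$ in (i) follows from (A.4) if $b<1/2$, and from Lemma 2 if $b=1/2$.

*Step 1: discretization.* Let $\|\psi\|_{\rm Lip}$ be the sum of the supremum of $|\psi|$ and its Lipschitz constant on $U$. An element $P\in\mathcal T_p$ is a polynomial in $\cos2\pi u$ on an interval whose length is bounded below. The inequalities of Nikolskii and Markov therefore give $\|P\|_{\rm Lip}\le Cp^3\|P\|$.

If $b<1/2$, the expansion $r_p=\sum_{k>p}\ell_kP_k$ and (A.4) give $\|r_p\|_{\rm Lip}\le Cp^3d_p$. If $b=1/2$, then $\|r_p\|_{\rm Lip}\le C(a^{-1}+p^3)$, while $d_p\ge cp^{-3/2}$. Since $r_p\perp\mathcal T_p$, in all cases

$$\|\psi\|_{\rm Lip}\le n^{o(1)}\|\psi\|\qquad\text{uniformly in }\psi\in V_p.\tag{A.9}$$

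Let $\langle\psi_1,\psi_2\rangle_n=n^{-1}\sum_{j/n\in U}\psi_1(j/n)\psi_2(j/n)$. This differs from $\langle\psi_1,\psi_2\rangle$ by at most $Cn^{-1}\|\psi_1\|_{\rm Lip}\|\psi_2\|_{\rm Lip}$. By (A.9), $\|\psi\|_n/\|\psi\|\to1$ uniformly on $V_p\setminus\{0\}$. So the design has full rank for large $n$, and the discrete residual $\tilde r\in V_p$ of $\ell$ satisfies $\|\tilde r\|_n\sim d_p$.

Put $G_n=\tilde r/\|\tilde r\|_n$, and let $\epsilon$ be the residual of $\varphi$ after projection on $V_p$ in $L^2(U)$. By (A.9), both $G_n$ and $\epsilon$ have Lipschitz norm at most $n^{o(1)}$. Also $\langle\epsilon,G_n\rangle=0$. Hence

$$\|\tilde r\|_n(\widehat\alpha-A_p)=-\langle\log(\widehat q/q),G_n\rangle_n+O(n^{-1+o(1)}).\tag{A.10}$$

Below we write $Q_n=Q\circ U_n$, where $U_n$ is a uniform sample quantile function.

*Step 2: part (ii).* Since $g$ is bounded, the functions $q$, $1/q$ and $|q'|$ are at most $n^{o(1)}$ on $[a/2,b_1]$. Together with $\sup|U_n(u)-u|=O_P(n^{-1/2})$, this gives

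$$\sup_U|\widehat q/q-1|=n^{o(1)}O_P(h+n^{-1/2}h^{-1})=O_P(n^{-c}).$$

As $\|G_n\|_n=1$ and $d_p\ge cp^{-3/2}$, part (ii) follows from (A.10).

*Step 3: part (i).* By Csörgő and Révész (1978, Theorem 1), on a suitable probability space there are Brownian bridges $B_n$ with

$$\sup_u|\sqrt n(U_n(u)-u)-B_n(u)|=O_P(n^{-1/2}\log n).$$

Thus $Q_n-Q=n^{-1/2}qB_n+O_P(n^{-1}\log n)$ uniformly near $U$.

Let $K_h=h^{-1}K(\cdot/h)$ and $Z_n=K_h'*(qB_n)$. Lévy's modulus of continuity and $\int K'=\int K''=0$ give

$$\sup_U|Z_n|=O_P\big(\sqrt{h^{-1}\log n}\big),\qquad\sup_U|Z_n'|=O_P\big(\sqrt{h^{-3}\log n}\big).$$

Uniformly on $U$, therefore,

$$\log(\widehat q/q)=n^{-1/2}Z_n/q+O_P\{h^2+(nh)^{-1}\log n\}=n^{-1/2}Z_n/q+o_P(n^{-1/2}).$$

The error in replacing $\langle Z_n/q,G_n\rangle_n$ by $\langle Z_n/q,G_n\rangle$ is $O_P(n^{-1+3\gamma/2+o(1)})=o_P(1)$.

Put $\psi_n=K_h*(\mathbf 1_UG_n/q)$. Fubini's theorem and an integration by parts give $\langle Z_n/q,G_n\rangle=\int\psi_n\,d(qB_n)$. The $L^2$ distance from $\psi_n$ to $\mathbf 1_UG_n/q$ is at most $C\sqrt h\,\|G_n\|_{\rm Lip}\to0$. Consequently

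$$\langle Z_n/q,G_n\rangle=\int_UG_n\,dB_n+\int_UG_n\frac{q'}qB_n\,du+o_P(1).$$

Now $\|G_n\|\to1$, and $\langle G_n,P\rangle\to0$ for every fixed cosine polynomial $P$, because $\langle G_n,P\rangle_n=0$ for large $n$. Hence $G_n\to0$ weakly in $L^2(U)$.

All the $B_n$ have the same law, so the second integral tends to zero in mean square by dominated convergence. The first is centered normal with variance $\|G_n\|^2-(\int_UG_n)^2\to1$. With (A.10), this proves (i). □

**Verification of Example 2.** The target is invariant under location and scale, so take the characteristic function $e^{-|t|^\nu}$. Put $w=x^{-\nu}$. As $w\to0$ in any closed subsector of $|\arg w|<\pi/2$, the function $F(-x)$ is analytic in $w$ and

$$F(-x)=C_1w+C_2w^2+O(w^3),\qquad C_j=\frac{(-1)^{j+1}\Gamma(j\nu)\sin(j\pi\nu/2)}{\pi\,j!}.$$

For $\nu<1$ this is the start of a convergent power series (Feller, 1971, Section XVII.6), and for $\nu=1$ it is elementary. For $1<\nu<2$, write

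$$f(x)=\frac1{2\pi}\sum_\pm\int_0^\infty e^{\pm itx-t^\nu}dt.$$

Rotate the two rays to $\arg t=\pm\{\pi/(2\nu)-\eta/2\}$. Watson's lemma then applies uniformly for $|\arg x|\le\pi/(2\nu)-\eta$. Integrating the resulting expansion of $f$ along rays gives the claim.

By Rouché's theorem, the equation $u=F(-x)$ has an analytic solution $w=(u/C_1)\{1-C_2u/C_1^2+O(u^2)\}$ in slightly smaller sectors. Thus

$$Q(u)=-(C_1/u)^{1/\nu}\Big\{1+\frac{C_2}{\nu C_1^2}u+O(u^2)\Big\}.$$

Cauchy's estimates allow termwise differentiation in $|\arg u|\le\pi/3$. Then $g=-uQ''/Q'$ has the expansion (4), with $\beta_\nu=(\nu-1)C_2/(\nu C_1^2)$, and $g'$ is bounded near zero. The density is smooth and positive, so $g$ is Lipschitz on $(0,b_1]$ for every $b_1<1$.

Finally, for $a+b<1/2$ we have $\overline E\subset\{\operatorname{Re}z\le1,\ |1-z|\le4\sin^2\pi b\}$, and $1-z=2\sin^2\pi u$. For small $b$, it follows that $\overline D\setminus\{0\}\subset\{|\arg u|<\pi/3,\ |u|<2b\}$. This gives (C). □

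## References

[1] AL-Najafi, A., Stachó, L., and Viharos, L. (2021) Regression estimators for the tail index. *Acta Scientiarum Mathematicarum*, **87** 649–678.

[2] AL-Najafi, A., and Viharos, L. (2020) Weighted least squares estimators for the Parzen tail index. arXiv:2002.12631.

[3] Bhattacharya, S., Kallitsis, M., and Stoev, S. (2019) Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. *Electronic Journal of Statistics*, **13** 1872–1925.

[4] Csörgő, M., and Révész, P. (1978) Strong approximations of the quantile process. *The Annals of Statistics*, **6** 882–894.

[5] Demanet, L., and Townsend, A. (2019) Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, **19** 297–331.

[6] Elliott, D. (1964) The evaluation and estimation of the coefficients in the Chebyshev series expansion of a function. *Mathematics of Computation*, **18** 274–284.

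[7] Feller, W. (1971) *An Introduction to Probability Theory and Its Applications, Vol. II*, 2nd ed. New York: Wiley.

[8] Flajolet, P., and Odlyzko, A. (1990) Singularity analysis of generating functions. *SIAM Journal on Discrete Mathematics*, **3** 216–240.

[9] Hill, B.M. (1975) A simple general approach to inference about the tail of a distribution. *The Annals of Statistics*, **3** 1163–1174.

[10] Holan, S., and McElroy, T. (2007) Semiparametric tail index estimation: a density quantile approach. Research Report Series, Statistics #2007-1, U.S. Census Bureau.

[11] Holan, S., and McElroy, T. (2010) Tail exponent estimation via broadband log density-quantile regression. *Journal of Statistical Planning and Inference*, **140** 3693–3708.

[12] Mason, D. (1982) Laws of large numbers for sums of extreme values. *The Annals of Probability*, **10** 754–764.

[13] Moulines, E., and Soulier, P. (1999) Broadband log-periodogram regression of time series with long-range dependence. *The Annals of Statistics*, **27** 1415–1439.

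[14] Nevai, P. (1979) *Orthogonal Polynomials.* Memoirs of the American Mathematical Society, No. 213.

[15] Parzen, E. (1979) Nonparametric statistical data modeling. *Journal of the American Statistical Association*, **74** 105–121.

[16] Pickands, J. III (1975) Statistical inference using extreme order statistics. *The Annals of Statistics*, **3** 119–131.

[17] Rudin, W. (1991) *Functional Analysis*, 2nd ed. New York: McGraw-Hill.

[18] Szegő, G. (1975) *Orthogonal Polynomials*, 4th ed. Providence: American Mathematical Society.

[19] Zou, J., Davis, R., and Samorodnitsky, G. (2017) Extreme value analysis without the largest values: what can be done? arXiv:1712.07381.
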